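# In-Context Learning of Linear Dynamical Systems with Transformers: Exact Minimax Risk and Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately, and at what depth, causal linear transformers can predict a noisy linear dynamical system from one trajectory of length $T$. Cole, Zhao, Lu and Zhang obtained a worst-case loss of $O(\log T/T)$ with $O(\log T)$ layers. Our first result shows that the same architecture attains the minimax loss of order $1/T$, including its exact constant, with $O(\log\log T)$ layers. On their task class this constant is smaller than that of least squares in every dimension $d\ge2$. Our second result shows that every linear transformer of depth $L$ on the same tokens has loss at least $\exp(-e^{O(L)})$, whatever its width, weights and context length. Thus depth $\Theta(\log\log T)$ is necessary and sufficient. In particular, bounded depth cannot give vanishing loss, which answers a question of those authors.

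## 1 Introduction

A pretrained transformer can often solve a new task from the examples in its prompt, with its weights unchanged. Much of the theory of this *in-context learning* (ICL) concerns linear regression with independent examples [2, 3]. If the law of the covariates is fixed, one layer of linear attention already has error $O(1/T)$ on $T$ examples [4].

The simplest model with dependent tokens is the system

$$x_0=0,\qquad x_t=Wx_{t-1}+\xi_t,\quad 1\le t\le T,\tag{1}$$

where $W\in\mathbb R^{d\times d}$ is unknown and the $\xi_t\sim N(0,\sigma^2I)$ are independent. The goal is to predict $Wx_T$. Cole, Zhao, Lu and Zhang [1] constructed a linear transformer of depth $O(\log T)$ with loss $O(\log T/T)$, uniformly in $W$. They also showed that the loss stays bounded away from zero for a restricted one-layer model with bounded weights and $d=1$. Three questions remain, the last of which is posed explicitly in [1].

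1. What is the smallest loss that a linear transformer can attain?
2. How many layers does it take to attain it?
3. Can the loss tend to zero while the depth stays bounded?

We answer all three, the second up to a constant factor. Our contributions are the following.

1. For tasks in an $s$-dimensional space of matrices, we construct a transformer of depth $O(\log\log T)$ with loss $(s\sigma^2+o(1))/T$; see Theorem 1. It uses exactly the architecture of [1]. No predictor of any kind has a smaller constant; see Proposition 1.
2. We prove that depth $L$ forces a loss of at least $\sigma^2\exp(-K3^{8L})$; see Theorem 2. This holds in every dimension, for every $T$, for any width and number of heads, and with no bound on the weights.

### 1.1 Related work

**ICL in the IID setting:** The idea of unrolling the Newton–Schulz iteration in a transformer is due to Fu et al. [5] and Giannou et al. [6]. Vladymyrov et al. [7] solve least squares to accuracy $\varepsilon$ with $O(\log\kappa+\log\log(1/\varepsilon))$ layers, where $\kappa$ is the condition number. These constructions let every example attend to the whole prompt, and their guarantees assume spectral bounds on the sample covariance. Neither is available here. Under a causal mask each token uses the covariance of its own prefix, and short prefixes violate any fixed spectral bound with probability independent of $T$. Ding et al. [9] describe a different way in which causal masking degrades an unrolled solver. Gatmiry et al. [8] prove an $\Omega(\log\kappa)$ depth lower bound by rescaling the covariates and using the degree of the output. Section 3.3 shows that degree alone gives no obstruction in our problem.

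**ICL in the non-IID setting:** Autoregressive constructions appear in [10, 11]. We take the unrolling of the Richardson iteration from [10] and [1]. Vladarean, Zhang and Sra [12] find the optimal single attention layer for systems with noisy observations. For a fixed autoregressive process, Zhou et al. [13] prove lower bounds at every depth for linear attention without MLPs, whose forecast has no linear term. That obstruction is absent here, since the MLP matrix can represent any single $W$ exactly.

**Statistical and algebraic tools:** The $1/T$ expansion of the least-squares prediction error is classical [14]. So are instrumental variables and the projection of an estimator onto a constraint in the information metric, both of which we use. Proposition 1 adapts the proof of the van Trees inequality [15]. Our depth lower bound uses iterated sums and their product rule, for which see [16].

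### 1.2 Organization

Section 2 fixes the model and Section 3 states the results. Section 4 outlines the arguments and Section 5 lists open problems. Complete proofs are in Appendices A and B, with supporting estimates in Appendix C.

## 2 Set-up

### 2.1 The observation model

We write $|\cdot|$ for the Euclidean or operator norm, and $\|\cdot\|_q=(\mathbb E|\cdot|^q)^{1/q}$. The matrix $W$ in (1) ranges over a task set $\mathcal W$.

**Assumption 1.**

- (a) $\mathcal W$ lies in a linear subspace $\mathcal S\subseteq\mathbb R^{d\times d}$ of dimension $s$, and $|W|\le\rho$ on $\mathcal W$ for some $\rho\in(0,1)$.
- (b) $\mathcal W$ has nonempty interior in $\mathcal S$ and contains $\{wI:w_1\le w\le w_2\}$ for some $0<w_1<w_2<1$.

The upper bounds use only (a). The class $w_{\min}I\prec W\prec w_{\max}I$ of [1] satisfies both parts, with $\mathcal S$ the symmetric matrices, $s=d(d+1)/2$ and $\rho=w_{\max}$. Nonsymmetric tasks are allowed as well.

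Let $\mathcal F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$. Put $\Gamma=\sigma^2\sum_{j\ge0}W^j(W^j)^\top$ and

$$X_t=\frac1t\sum_{i=1}^t x_{i-1}x_{i-1}^\top,\qquad Z_t=\frac1t\sum_{i=1}^t\xi_ix_{i-1}^\top,\qquad G_t=\frac1t\sum_{i=1}^tx_ix_{i-1}^\top=WX_t+Z_t .$$

### 2.2 Linear transformer architecture

As in [1], the tokens are $e_t=(0,0,x_t,x_{t-1})\in\mathbb R^{4d}$, and one block acts by

$$e_t\mapsto W_{MLP}\Big(e_t+W_P\,\frac1t\sum_{i\le t}e_ie_i^\top\,W_Qe_t\Big).\tag{2}$$

The class $\mathrm{TF}_L$ consists of compositions of $L$ blocks. The prediction $\widehat y_T$ consists of the first $d$ coordinates of the last output token.

Our lower bound covers a larger class $\mathrm{TF}^+_L$. Here a token may be any fixed linear function of $(x_t,x_{t-1})$, of any dimension. A block may contain a sum of any number of attention terms, and the readout may be any linear map.

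### 2.3 The loss function

We use the test loss of [1],

$$\mathcal L_T(\theta)=\sup_{W\in\mathcal W}\mathbb E\,|\widehat y_T-Wx_T|^2 .$$

The weights $\theta$ may depend on $T$, $\sigma$ and $\mathcal W$, but not on $W$. Dividing the tokens by $\sigma$ and multiplying each $W_Q$ by $\sigma^2$ divides the output by $\sigma$. We therefore take $\sigma=1$ in all proofs, so that $I\preceq\Gamma\preceq(1-\rho^2)^{-1}I$.

The letters $K$ and $c$ denote positive constants that depend only on the objects in Assumption 1 and may change from line to line.

## 3 Main results

### 3.1 A sharp approximation bound for deep linear transformers

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumption 1(a), for all sufficiently large $T$ there is $\theta_T\in\mathrm{TF}_L$ with*

$$L\le\frac{C_0}{1-\rho}\log\log T\qquad\text{and}\qquad \mathcal L_T(\theta_T)\le\frac{s\sigma^2+o(1)}{T}.$$

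Compared with [1, Theorem 1], the depth is exponentially smaller and the logarithm in the loss is gone. On the class of [1] the constant is $\sigma^2d(d+1)/2$. By comparison, the leading term $Z_T\Gamma^{-1}x_T$ of the least-squares error has mean square $(\sigma^2d^2+o(1))/T$, by Lemma 8. The constant in Theorem 1 cannot be lowered.

**Proposition 1.** *Under Assumption 1, let $\mathcal L_T^*$ be the infimum of the test loss over all measurable predictors $\widehat y_T(x_1,\dots,x_T)$. Then $\mathcal L^*_T\ge c\sigma^2/T$ for all $T\ge1$, and $\liminf_{T\to\infty} T\mathcal L_T^*\ge s\sigma^2$.*

### 3.2 A lower bound for transformers of every depth

**Theorem 2.** *Under Assumption 1, for all $L,T\ge1$ and all $\theta\in\mathrm{TF}^+_L$,*

$$\mathcal L_T(\theta)\ge\sigma^2\exp\big(-K\,3^{8L}\big).$$

The right side does not involve $T$. Hence no sequence of transformers of bounded depth has vanishing loss, even if the widths and weights grow arbitrarily with $T$. Our construction also gives an upper bound of the same doubly exponential form.

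**Corollary 1.** *Under Assumption 1, for all $L,T\ge1$,*

$$c\Big(\frac1T+e^{-e^{KL}}\Big)\le\frac1{\sigma^2}\inf_{\mathrm{TF}_L^+}\mathcal L_T\le\frac1{\sigma^2}\inf_{\mathrm{TF}_L}\mathcal L_T\le K\Big(\frac1T+e^{-e^{cL}}\Big).$$

*For fixed $\varepsilon>0$ and $a\in(0,1)$, the least depth that attains loss $(1+\varepsilon)s\sigma^2/T$ and the least depth that attains loss $T^{-a}$ are both $\Theta(\log\log T)$, in either class.*

### 3.3 Comparing short and long token embeddings

The output of a depth-$L$ model is a polynomial of degree at most $3^L$, but Theorem 2 does not follow from this fact. For symmetric $W$ we have $(W-W^3)\Gamma=\sigma^2W$. The estimates used in Lemma 7 then show that the cubic predictor

$$\frac1{\sigma^2T}\sum_{i=3}^Tx_i(x_{i-1}-x_{i-3})^\top x_T$$

has loss $O(1/T)$. One layer could compute it if the tokens also contained $x_{t-3}$. A proof of Theorem 2 must therefore rule out that the causal mask, combined with very large weights, recovers such lags from $(x_t,x_{t-1})$.

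## 4 Proof sketches

### 4.1 Proof sketch for Theorem 1

We first run a causal Newton–Schulz iteration on the tokens:

$$p_t^0=(1-\rho^2)x_{t-1},\qquad B_t^j=\frac1t\sum_{i\le t}p_i^jx_{i-1}^\top,\qquad p_t^{j+1}=(2I-B_t^j)\,p_t^j.\tag{3}$$

For large $t$, the vector $p^j_t$ approximates $\Gamma^{-1}x_{t-1}$. For small $t$ the iteration may diverge, and these tokens enter all later averages. Our moment bound grows like $\exp(Kj2^j)$, which is too large when $2^j\asymp\log T$. We therefore stop at a step $J$ with $2^J\asymp\log T/\log\log T$, where the early tokens cost only a small power of $T$.

We then freeze the $p_t^J$ and use them as instrumental variables. The resulting linear system has matrix $(B_T^J)^\top$, which is within $\exp(-c\log T/\log\log T)$ of the identity. So $O(\log\log T)$ Richardson steps solve it to accuracy $1/T$. These steps change only the queries, so the early tokens do no further harm. The following lemma records what the transformer computes.

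**Lemma 1.** *Let $J\ge0$ and $k\ge1$ be integers and let $N>0$. Put $R=I-(B_T^J)^\top$ and $r_T=\sum_{j=0}^{k-1}R^jx_T$.*

*(a) There is a transformer in $\mathrm{TF}_{J+k+2}$ with output*
$$y_T=\Big(\frac1T\sum_{i\le T}x_i(p_i^J)^\top\Big)r_T+\frac{r_T}N .$$

*(b) Let $\Psi(X,G)$ be a $d\times d$ matrix of polynomials in the entries of $X$ and $G$. A number of further blocks depending only on $\Psi$ changes the output to $y_T-\Psi(X_T,G_T)x_T$.*

Part (a) matches least squares to first order. We use part (b) to cancel the component of the estimation error that is orthogonal to $\mathcal S$ in the information metric.

### 4.2 Proof sketch for Theorem 2

Take $W=wI$ and put $z=1/w$. The output is a linear combination of iterated sums of the trajectory (Lemma 4). These sums are linearly independent in a quantitative sense (Lemma 5), which removes the need for a bound on the weights.

Their expectations obey a triangular recursion. We construct an approximate solution that is rational in $z$, has degree bounded independently of $T$, and has no pole at $z=0$ (Lemma 6). A small loss would make such a rational function very close to $w=1/z$ on an interval. Chebyshev's inequality for polynomials limits how close it can be.

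## 5 Conclusion and discussion

Causal linear transformers reach the exact asymptotic minimax risk for (1), and the depth this requires is $\Theta(\log\log T)$. The leading constant in the depth remains open: our bounds are $\frac18\log_3\log T-O(1)$ and $C_0(1-\rho)^{-1}\log\log T$. We have not quantified the $o(1)$ term in Theorem 1, and the construction uses one block with weights of order $T$. Like the theorems of [1], ours concern representation only. Whether training finds such weights is a separate problem.

## A Proofs for Section 3.1

The upper bounds in this appendix are uniform over $|W|\le\rho$. The standard facts (F1)–(F3) are stated in Appendix C.

**Proof of Lemma 1.** Divide a token into four slots of size $d$. Let $V,U,Q$ be $d\times4d$ matrices and let $P$ be the inclusion of one slot into $\mathbb R^{4d}$. With $W_P=PV$ and $W_Q=U^\top Q$, the block (2) adds

$$\frac1t\sum_{i\le t}(Ve_i)(Ue_i)^\top(Qe_t)$$

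to that slot, and then applies an arbitrary linear map. We never alter slots 3 and 4.

(a) Write $r_t$ and $p_t$ for the current contents of slots 1 and 2. Use the following blocks in order.

| Number of blocks | $Ve_i$ | $Ue_i$ | $Qe_t$ | Slot | Action of $W_{MLP}$ |
|---|---|---|---|---|---|
| $1$ | $0$ | $0$ | $0$ | 2 | write $(1-\rho^2)x_{t-1}$ in slot 2 |
| $J$ | $-p_i/2$ | $x_{i-1}$ | $p_t$ | 2 | double slot 2 |
| $k$ | $-x_{i-1}$ | $p_i$ | $r_t$ | 1 | add $x_t$ to slot 1 |
| $1$ | $Nx_i$ | $p_i$ | $r_t$ | 1 | divide slot 1 by $N$ |

The second row performs (3). At the last token, the third row iterates $r\mapsto Rr+x_T$ from $r=0$. The fourth row produces $y_T$.

(b) Slot 2 is now free. One block can overwrite it with $x_t$, add it to slot 1, or multiply it by a constant matrix, by $I+X_t$ or by $I+G_t$. So we can add $Mx_t$ to slot 1 for any $M$ in the algebra generated by $X_t$, $G_t$ and the constant matrices. If $E_{ab}$ are the matrix units, then $\sum_l E_{la}XE_{bl}=X_{ab}I$, and likewise for $G$. The algebra therefore contains $-\Psi(X_t,G_t)$. ∎

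The population version of (3) is $A_0=(1-\rho^2)I$ and $A_{j+1}=(2I-A_j\Gamma)A_j$. Each $A_j$ is a polynomial in $\Gamma$, and $I-A_{j+1}\Gamma=(I-A_j\Gamma)^2$. Hence

$$0\preceq I-A_j\Gamma\preceq\rho^{2^{j+1}}I,\qquad |A_j|\le1 .\tag{4}$$

Put $\delta_t^j=p_t^j-A_jx_{t-1}$ and $D_t^j=B_t^j-A_j\Gamma$. The next lemma controls these errors at every position, including the first few.

**Lemma 2.** *For all $j\ge0$, $q\ge2$ and $t\ge1$,*
$$\|\delta_t^j\|_q+\|D_t^j\|_q\le(K4^jq)^{2^{j+2}}\,t^{-1/2}.$$

*Proof.* From (3),

$$D_t^j=A_j(X_t-\Gamma)+\frac1t\sum_{i\le t}\delta_i^jx_{i-1}^\top,\qquad \delta_t^{j+1}=(2I-A_j\Gamma)\delta_t^j-D_t^jp_t^j .$$

Let $m_j(q)=1+\sup_t\sqrt t\,\|\delta_t^j\|_q$. This is nondecreasing in $q$, and $m_0=1$. Lemma 7, Hölder's inequality and $\sum_{i\le t}i^{-1/2}\le2\sqrt t$ give

$$\sqrt t\,\|D_t^j\|_q\le Kq\,m_j(2q),\qquad \|p_t^j\|_q\le Kq\,m_j(q).\tag{5}$$

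A second use of Hölder's inequality gives $m_{j+1}(q)\le(K_1q)^2m_j(4q)^2$ for a constant $K_1\ge1$. Iterating,

$$\log m_j(q)\le\sum_{i=0}^{j-1}2^{i+1}\log(K_14^iq)\le2^{j+1}\log(K_14^jq).$$

Together with (5), this proves the lemma. ∎

Given a large real number $N$, define integers $J,k$ and a number $\eta$ by

$$\frac{\log N}{200\log\log N}<2^J\le\frac{\log N}{100\log\log N},\qquad \eta=\rho^{2^J},\qquad k=\Big\lceil\frac{\log N}{\log(1/\eta)}\Big\rceil .\tag{6}$$

Then $\eta^k\le1/N$. As $N\to\infty$, we have $\eta\to0$ and $\eta=N^{-o(1)}$. Since $\log(1/\rho)\ge1-\rho$,

$$J+k+2\le\log_2\log N+\frac{200\log\log N}{1-\rho}+3.\tag{7}$$

**Lemma 3.** *There is $N_0=N_0(d,\rho)$ such that, for $T\ge N\ge N_0$ and the parameters (6),*
$$\big\|y_T-Wx_T-Z_T\Gamma^{-1}x_T\big\|_2\le K\Big(\frac1N+\frac\eta{\sqrt T}\Big).$$

*Proof.* **Step 1: the Richardson iteration.** Apply Lemma 2 with $j=J$ and $q=8k$. For large $N$ we have $K4^Jq\le(\log N)^3$, so

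$$\|\delta_t^J\|_{8k}+\|D_t^J\|_{8k}\le N^{12/100}t^{-1/2}\le N^{1/8}t^{-1/2}.\tag{8}$$

By (4), $\|R\|_{8k}\le\eta^2+N^{-3/8}\le\eta\le\frac12$ for large $N$. Hence, for $1\le j\le k$,

$$\|R^jx_T\|_4\le\|R\|_{8k}^j\|x_T\|_8\le K\eta^j.$$

It follows that

$$\|r_T-x_T\|_4\le K\eta,\qquad\|r_T\|_4\le K,\qquad\|R^kx_T\|_4\le K/N.\tag{9}$$

**Step 2: the noise term.** Let

$$\widetilde Z=\frac1T\sum_{i\le T}\xi_i(p_i^J)^\top=Z_TA_J+\frac1T\sum_{i\le T}\xi_i(\delta_i^J)^\top .$$

By (3), $\delta_i^J$ is $\mathcal F_{i-1}$-measurable, so the last sum is a martingale. By (F2) and (8), the second term has $L^4$ norm at most

$$KN^{1/8}T^{-1}\sqrt{1+\log T}\le KN^{-1/4}T^{-1/2}\le K\eta\,T^{-1/2}.$$

Also $|A_J-\Gamma^{-1}|\le\eta$ by (4). Lemma 7 now gives

$$\|\widetilde Z-Z_T\Gamma^{-1}\|_4\le K\eta\,T^{-1/2}.\tag{10}$$

**Step 3: conclusion.** By (1), $\frac1T\sum_i x_i(p_i^J)^\top=W(I-R)+\widetilde Z$. Since $(I-R)r_T=x_T-R^kx_T$,

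$$y_T-Wx_T-Z_T\Gamma^{-1}x_T=(\widetilde Z-Z_T\Gamma^{-1})r_T+Z_T\Gamma^{-1}(r_T-x_T)-WR^kx_T+\frac{r_T}N .$$

Apply (9), (10), Lemma 7 and Hölder's inequality to the four terms. ∎

**Proof of Theorem 1.** Take $N=T$, and drop the subscript from $X_T,G_T,Z_T$. By Lemma 3,

$$\|y_T-Wx_T-Z\Gamma^{-1}x_T\|_2=o(T^{-1/2}).\tag{11}$$

Let $\pi$ be the Frobenius-orthogonal projection onto $\mathcal S^\perp$. Let $\Pi_\Gamma$ be the orthogonal projection onto $\mathcal S$ for the inner product $\langle H,H'\rangle_\Gamma=\operatorname{tr}(H\Gamma H'^\top)$. The linear operator

$$\Phi(\Gamma)=(\det\Gamma)^{-1}(\mathrm{Id}-\Pi_\Gamma)$$

depends continuously on $\Gamma$ in the compact set $I\preceq\Gamma\preceq(1-\rho^2)^{-1}I$. Fix $\varepsilon>0$. By the Weierstrass theorem, some operator-valued polynomial $\Phi_\varepsilon$ is within $\varepsilon$ of $\Phi$ on this set. With $\operatorname{adj}$ denoting the adjugate, set

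$$\Psi(X,G)=\Phi_\varepsilon(X)\big[\pi(G\operatorname{adj}X)\big].$$

By Lemma 1(b), $\widehat y_T=y_T-\Psi(X,G)x_T$ is computed with a number of extra blocks that does not depend on $T$.

We have $G\operatorname{adj}X=(\det X)W+Z\operatorname{adj}X$ and $\pi W=0$. Hence

$$\Psi(X,G)=\Phi_\varepsilon(X)[\pi(Z\operatorname{adj}X)].$$

This expression is linear in $Z$ and polynomial in $X$. By Lemma 7 and Hölder's inequality, replacing $X$ by $\Gamma$ changes it by $O_\varepsilon(1/T)$ in $L^4$. Replacing $\Phi_\varepsilon$ by $\Phi$ then changes it by at most $K\varepsilon T^{-1/2}$. What remains is

$$(\mathrm{Id}-\Pi_\Gamma)\,\pi(Z\Gamma^{-1})=(\mathrm{Id}-\Pi_\Gamma)(Z\Gamma^{-1}),$$

because $\mathrm{Id}-\Pi_\Gamma$ vanishes on $\mathcal S$. With (11), this gives

$$\big\|\widehat y_T-Wx_T-\Pi_\Gamma(Z\Gamma^{-1})\,x_T\big\|_2\le(K\varepsilon+o(1))\,T^{-1/2}.$$

Let $H_1,\dots,H_s$ be a $\langle\cdot,\cdot\rangle_\Gamma$-orthonormal basis of $\mathcal S$. Then $|H_a|\le1$, since $\Gamma\succeq I$, and

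$$\Pi_\Gamma(Z\Gamma^{-1})=\sum_a\operatorname{tr}(ZH_a^\top)H_a.$$

Lemma 8 yields $\limsup_T\sqrt{T\mathcal L_T}\le\sqrt s+K\varepsilon$.

Finally, choose $T_1<T_2<\cdots$ so that, for $\varepsilon=1/m$ and all $T\ge T_m$, there are at most $\log\log T$ extra blocks and $\sqrt{T\mathcal L_T}\le\sqrt s+(K+1)/m$. Use $\varepsilon=1/m$ for $T_m\le T<T_{m+1}$. This gives the claimed loss, and the depth bound follows from (7). ∎

**Proof of Proposition 1.** Fix an interior point $W_0$ of $\mathcal W$ in $\mathcal S$, and a basis $H_1,\dots,H_s$ of $\mathcal S$ that is orthonormal for $\langle\cdot,\cdot\rangle_{\Gamma(W_0)}$. Draw $W=W_0+\sum_a\vartheta_aH_a$, where $\vartheta$ has density $\varphi^2$. Here $\varphi$ is smooth and supported in a ball around $0$ so small that $W\in\mathcal W$. Expectations in this proof include $\vartheta$.

The derivative in $\vartheta_a$ of the logarithm of the joint density of $(\vartheta,x_1,\dots,x_T)$ is

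$$U_a=T\operatorname{tr}(Z_TH_a^\top)+2\,\partial_a\varphi/\varphi .$$

Consider any predictor with finite loss $\mathcal L_T$. Integration by parts in $\vartheta_a$, with the trajectory fixed, gives

$$\mathbb E\big[(\widehat y_T-Wx_T)^\top H_ax_T\,U_a\big]=\mathbb E|H_ax_T|^2.$$

Sum over $a$ and apply the Cauchy–Schwarz and triangle inequalities:

$$\sqrt{\mathcal L_T}\ \ge\ \frac{\sum_a\mathbb E|H_ax_T|^2}{T\big\|\sum_a\operatorname{tr}(Z_TH_a^\top)H_ax_T\big\|_2+K_\varphi}.$$

The constant $K_\varphi$ does not depend on $T$, and it is finite because $\int|\nabla\varphi|^2<\infty$.

Since $\mathbb Ex_Tx_T^\top\succeq I$, the numerator is at least $c$. By Lemma 7, the denominator is at most $K\sqrt T+K_\varphi$. This proves the first claim.

Let $\mathsf H$ be the Gram matrix $(\langle H_a,H_b\rangle_{\Gamma(W)})_{a,b}$. The numerator tends to $\mathbb E\operatorname{tr}\mathsf H$, so Lemma 8 gives

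$$\liminf_T T\mathcal L_T^*\ge\frac{(\mathbb E\operatorname{tr}\mathsf H)^2}{\mathbb E\operatorname{tr}(\mathsf H^2)}.$$

As the support of $\varphi$ shrinks to $0$, $\mathsf H$ tends uniformly to $I_s$, and the ratio tends to $s$. ∎

## B Proofs for Section 3.2

Throughout, $W=wI$ with $w\in[w_1,w_2]$, and

$$z=1/w,\qquad n=(3^{L+1}-1)/2,\qquad t_0=(2n+4)(n+1).$$

For a multi-index $\alpha\in\mathbb N_0^d$, the symbol $|\alpha|$ denotes the sum of its entries.

A *letter* is a triple $\ell=(a,\alpha,\beta)\in\mathbb N_0\times\mathbb N_0^d\times\mathbb N_0^d$ with $(\alpha,\beta)\ne0$. Its value at position $i$ is $\ell(i)=i^{-a}x_i^\alpha x_{i-1}^\beta$, and its weight is $a+|\alpha|+|\beta|$. It is *reduced* if $a\ge1$ or $\alpha\ne0$.

A *word* $u=\ell_1\cdots\ell_k$ has length $k$, and its weight $\operatorname{wt}(u)$ is the sum of the weights of its letters. It is reduced if all its letters are. Define

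$$S_u(t)=\sum_{1\le i_1<\dots<i_k\le t}\ell_1(i_1)\cdots\ell_k(i_k),\qquad S_\emptyset=1 .$$

**Lemma 4.** *For $\theta\in\mathrm{TF}_L^+$, each coordinate of $\widehat y_T$ is a linear combination of terms $S_u(T-1)\,x_T^\alpha x_{T-1}^\beta$, with $u$ reduced and $\operatorname{wt}(u)+|\alpha|+|\beta|\le n$. The coefficients depend only on $\theta$ and $T$.*

*Proof.* **Step 1: arbitrary words.** Let $\mathcal V_m$ be the span of the sequences $t\mapsto S_u(t-1)\ell(t)$ with $\operatorname{wt}(u\ell)\le m$. These are the iterated sums whose last index equals $t$, and their prefix sums are the $S_{u\ell}(t)$.

A product of two iterated sums is a sum of iterated sums: split according to the relative order of the indices, and multiply letters that share an index. Weights add in this operation. Thus the product of an element of $\mathcal V_m$ with an element of $\mathcal V_{m'}$, or with a prefix sum of one, lies in $\mathcal V_{m+m'}$. Multiplication by $1/t$ maps $\mathcal V_m$ into $\mathcal V_{m+1}$.

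The input coordinates lie in $\mathcal V_1$, and a block sends coordinates in $\mathcal V_m$ to coordinates in $\mathcal V_{3m+1}$. So the output coordinates lie in $\mathcal V_n$.

**Step 2: reduction.** It remains to show that each $S_u(t)$ is a combination, with coefficients independent of $t$, of terms $S_v(t)x_t^\gamma$ with $v$ reduced and $\operatorname{wt}(v)+|\gamma|\le\operatorname{wt}(u)$. We induct on the length, the empty word being trivial.

In $S_{u\ell}(t)=\sum_{i\le t}S_u(i-1)\ell(i)$, expand $S_u(i-1)$ by induction and absorb $x_{i-1}^\gamma$ into the last letter. This leaves sums $S_{v\ell'}(t)$ with $v$ reduced. If $\ell'$ is not reduced, then $\ell'(i)=x_{i-1}^\beta$ with $\beta\ne0$. Since $x_0=0$,

$$S_{v\ell'}(t)=\sum_{i=1}^tS_v(i)x_i^\beta-S_v(t)x_t^\beta .$$

The sum on the right equals $S_{v'}(t)+S_{v''}(t)$. Here $v'$ is $v$ followed by the letter $x_i^\beta$, and $v''$ is $v$ with its last letter multiplied by $x_i^\beta$. The second term is absent if $v$ is empty. Both words are reduced and have weight $\operatorname{wt}(v\ell')$. ∎

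Let $\mathcal I$ be the set of pairs $(u,\gamma)$ with $u$ reduced and $\operatorname{wt}(u)+|\gamma|\le n$. There are at most $(2d+1)^j$ letters of weight $j$, so $\#\mathcal I\le K^n$. Define a random vector $Y(t)\in\mathbb R^{\mathcal I}$ by

$$Y_{u,\gamma}(t)=S_u(t)\,(wx_t)^\gamma .$$

Its coordinate at $\mathbf 0=(\emptyset,0)$ equals $1$.

**Lemma 5.** *There is a constant $K_2$ such that $|b|_1\le t^{K_2n^4}\,\|b^\top Y(t)\|_2$ for all $t\ge t_0$, $w\in[w_1,w_2]$ and $b\in\mathbb R^{\mathcal I}$.*

*Proof.* Regard $F=b^\top Y(t)$ as a polynomial of degree at most $n$ in $x_1,\dots,x_t$. Let $[F]$ be the largest absolute value of its monomial coefficients.

**Step 1: from the $L^2$ norm to monomials.** Expand $F$ in the orthonormal Hermite polynomials of $\xi_1,\dots,\xi_t$. There are at most $(dt+1)^n$ terms, and each coefficient is at most $\|F\|_2$ in absolute value. The monomial coefficients of each basis polynomial have total absolute value at most $n!$. Substituting $\xi_i=x_i-wx_{i-1}$ multiplies this total by at most $2^n$. Since $t\ge n$, we obtain $[F]\le t^{Kn}\|F\|_2$.

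**Step 2: the longest words.** Suppose that $b$ is supported on words of length at most $k$, where $k\le n$. We claim that

$$|b_{u,\gamma}|\le t^{Kn^3}[F]\quad\text{whenever $u$ has length $k$.}\tag{12}$$

To a reduced letter $\ell=(a,\alpha,\beta)$ we attach a monomial *shape* $\mu_\ell$ and a function $\phi_\ell$:

- if $\alpha\ne0$, then $\mu_\ell(i)=x_i^\alpha x_{i-1}^\beta$ and $\phi_\ell(i)=i^{-a}$;
- if $\alpha=0$, then $\mu_\ell(i)=x_i^\beta$ and $\phi_\ell(i)=(i+1)^{-a}$, where $a\ge1$.

The product $\phi_\ell(i)\mu_\ell(i)$ equals $\ell(i)$ in the first case and $\ell(i+1)$ in the second. Distinct reduced letters with the same shape have distinct functions $\phi_\ell$. All these functions belong to the list

$$1,\ i^{-1},\dots,i^{-n},\ (i+1)^{-1},\dots,(i+1)^{-n}.\tag{13}$$

Fix shapes $\mu_1,\dots,\mu_k$ and a multi-index $\gamma$. For $1\le j\le k$, choose $i_j$ in

$$I_j=\{(2n+4)j+1,\dots,(2n+4)j+2n+1\}.$$

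The sets $\{i_j-1,i_j\}$ and $\{t\}$ are at mutual distance at least $3$, whereas a letter involves at most two adjacent positions. To produce the monomial $x_t^\gamma\prod_j\mu_j(i_j)$, a word of length at most $k$ must therefore use exactly one letter for each $\mu_j(i_j)$, and none for $x_t^\gamma$. The coefficient of this monomial in $F$ is thus

$$w^{|\gamma|}\sum_{\ell_1,\dots,\ell_k:\ \mu_{\ell_j}=\mu_j}b_{\ell_1\cdots\ell_k,\gamma}\prod_{j=1}^k\phi_{\ell_j}(i_j),\tag{14}$$

where $b$ is extended by zero outside $\mathcal I$.

The $2n+1$ functions (13) are linearly independent rational functions. Over the common denominator $i^n(i+1)^n$, their numerators have degree at most $2n$. So their evaluation matrix on the $2n+1$ points of $I_j$ is invertible. Multiplying row $i$ by $i^n(i+1)^n$ gives an integer matrix with entries at most $t^{2n}$. By Cramer's rule, the inverse of the evaluation matrix has $\ell^\infty$ operator norm at most $t^{Kn^2}$.

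Apply these inverses to (14), one variable $i_j$ at a time. Since $k\le n$ and $w^{-|\gamma|}\le w_1^{-n}$, we obtain (12).

**Step 3: induction.** Every coordinate of $Y(t)$ has monomial coefficients at most $t^n$. By (12), removing the words of length $k$ from $F$ multiplies $[F]$ by at most $t^{Kn^3}$. Apply Step 2 successively for $k=n,n-1,\dots,0$, and combine the result with Step 1 and $\#\mathcal I\le K^n$. ∎

We next compute how $Y$ evolves. With $g_{\gamma\nu}=\binom\gamma\nu\mathbb E\,\xi_1^{\gamma-\nu}$, we have

$$\mathbb E[x_{t+1}^\gamma\mid\mathcal F_t]=\sum_{\nu\le\gamma}g_{\gamma\nu}(wx_t)^\nu.$$

Here $g_{\gamma\gamma}=1$, and $\sum_\nu|g_{\gamma\nu}|\le(Kn)^n$ for $|\gamma|\le n$. If $u=u'\ell$ with $\ell=(a,\alpha,\beta)$, then $S_u(t+1)=S_u(t)+S_{u'}(t)\ell(t+1)$. Therefore

$$z^{|\gamma|}\,\mathbb E[Y_{u,\gamma}(t+1)\mid\mathcal F_t]=Y_{u,\gamma}(t)+(\mathcal G_tY(t))_{u,\gamma},\tag{15}$$

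where, for $v\in\mathbb R^{\mathcal I}$,

$$(\mathcal G_tv)_{u,\gamma}=\sum_{\nu\le\gamma,\ \nu\ne\gamma}g_{\gamma\nu}v_{u,\nu}+\frac{z^{|\beta|}}{(t+1)^a}\sum_{\nu\le\alpha+\gamma}g_{\alpha+\gamma,\nu}\,v_{u',\nu+\beta}.\tag{16}$$

The second sum is absent if $u$ is empty.

Define the *rank* of $(u,\gamma)$ to be $\operatorname{wt}(u)+|\gamma|$ plus the length of $u$. It is at most $2n$, and only $\mathbf 0$ has rank zero. Every index on the right of (16) lies in $\mathcal I$ and has smaller rank than $(u,\gamma)$. We write (15) as

$$\mathbb E[Y(t+1)\mid\mathcal F_t]=M_tY(t),$$

where $M_t$ is a deterministic matrix depending on $w$. Finally, set

$$\tau=\lceil K_2n^4\rceil+2n+2,\qquad D(z)=\prod_{q=1}^n(1-z^q)^\tau .$$

**Lemma 6.** *There are deterministic vectors $v(t)\in\mathbb R^{\mathcal I}$, $t\ge1$, depending on $z$, with $v_{\mathbf 0}(t)=1$ and the following properties.*

*(a) Every coordinate of $D(z)^{2n}v(t)$ is a polynomial in $z$ of degree at most $Kn^7$.*

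*(b) For all $w\in[w_1,w_2]$ and $t\ge1$,*
$$|v(t)|_\infty\le e^{Kn^8}t^{2n},\qquad |v(t+1)-M_tv(t)|_\infty\le e^{Kn^8}t^{2n-\tau}.$$

*Proof.* **Step 1: construction.** Let $\Delta F(t)=F(t+1)-F(t)$. We define the coordinates by induction on the rank. Let $\iota=(u,\gamma)$ have rank $j\ge1$. Put $q=|\gamma|$ and $F(t)=(\mathcal G_tv(t))_\iota$, which is already defined. The equation we want to solve is $z^qv_\iota(t+1)-v_\iota(t)=F(t)$.

If $q=0$, take the exact solution $v_\iota(t)=\sum_{i=1}^{t-1}F(i)$. If $q\ge1$, put $\lambda=z^q/(1-z^q)$. The left side of the equation is then $-(1-z^q)(1-\lambda\Delta)v_\iota$. Take

$$v_\iota=-\frac1{1-z^q}\sum_{l=0}^{\tau-1}\lambda^l\Delta^lF .\tag{17}$$

This choice satisfies

$$z^qv_\iota(t+1)-v_\iota(t)-F(t)=-\lambda^\tau\Delta^\tau F(t).\tag{18}$$

**Step 2: proof of (a).** The coefficients in (16) are polynomials in $z$ of degree at most $n$. After multiplication by $D$, those in (17) are polynomials of degree at most $\deg D$. By induction, $D^jv_\iota(t)$ is a polynomial of degree at most $j(n+\deg D)$ when $\iota$ has rank $j$. Since $j\le2n$ and $\deg D\le\tau n^2\le Kn^6$, part (a) follows.

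**Step 3: proof of (b).** For $0\le j\le2n$ and a sequence $h$, define

$$\|h\|_{(j)}=\max_{0\le i\le(2n+1-j)\tau}\ \sup_{t\ge1}\ t^{\,i-j}|\Delta^ih(t)| .$$

This norm is nonincreasing in $j$, and $\|v_{\mathbf 0}\|_{(0)}=1$. We use the bound $|\Delta^l(t+1)^{-1}|\le l!\,t^{-l}$ and the discrete Leibniz rule

$$\Delta^i(h\tilde h)(t)=\sum_{l=0}^i\binom il\Delta^lh(t)\,\Delta^{i-l}\tilde h(t+l).$$

They show that multiplication by $(t+1)^{-1}$ increases each norm by a factor of at most $3\,((2n+1)\tau)!$. Since $\tau\le Kn^4$, the $n$th power of this factor is at most $e^{Kn^7}$. So (16) gives

$$\|F\|_{(j-1)}\le e^{Kn^7}\max_{\operatorname{rank}(\iota')<j}\|v_{\iota'}\|_{(\operatorname{rank}\iota')}.$$

If $q=0$, then $|v_\iota(t)|\le t^j\|F\|_{(j-1)}$ and $\Delta^iv_\iota=\Delta^{i-1}F$ for $i\ge1$. Thus $\|v_\iota\|_{(j)}\le\|F\|_{(j-1)}$.

If $q\ge1$, both $|\lambda|$ and $|1-z^q|^{-1}$ are at most $(1-w_2)^{-1}$. The norm $\|\cdot\|_{(j-1)}$ controls $\tau$ more differences than $\|\cdot\|_{(j)}$. So (17) gives $\|v_\iota\|_{(j)}\le K^\tau\|F\|_{(j-1)}$.

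There are at most $2n$ positive ranks, so $\|v_\iota\|_{(j)}$ and $\|F\|_{(j-1)}$ are at most $e^{Kn^8}$. This gives the first bound in (b). The $\iota$-coordinate of $v(t+1)-M_tv(t)$ is zero if $q=0$, and is $w^q$ times (18) otherwise. This gives the second bound. ∎

**Proof of Theorem 2.** Let $\varepsilon=\mathcal L_T(\theta)^{1/2}$. Since $n\le\frac32\cdot3^L$, it suffices to prove $\varepsilon\ge e^{-Kn^8}$. For $T\le t_0$ this follows from Proposition 1, so assume $T>t_0$.

**Step 1: isolating $w$.** Let $f$, $x_{T,1}$ and $\xi_{T,1}$ be the first coordinates of $\widehat y_T$, $x_T$ and $\xi_T$. The expectation $\mathbb E[x_T^\alpha\xi_{T,1}\mid\mathcal F_{T-1}]$ is a combination of the monomials $(wx_{T-1})^\nu$, $\nu\le\alpha$, with coefficients independent of $w$. Also $x_{T-1}^\beta=z^{|\beta|}(wx_{T-1})^\beta$. Lemma 4 therefore gives

$$\mathbb E[f\xi_{T,1}\mid\mathcal F_{T-1}]=b(z)^\top Y(T-1),$$

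where the entries of $b(z)$ are polynomials in $z$ of degree at most $n$.

Let $b_{T-1}$ be $b(z)$ with $w$ subtracted from its coordinate $\mathbf 0$, and define $b_t=M_t^\top b_{t+1}$ for $t<T-1$. Since $\mathbb E[x_{T,1}\xi_{T,1}\mid\mathcal F_{T-1}]=1$, the tower property gives

$$b_t^\top Y(t)=\mathbb E\big[(f-wx_{T,1})\xi_{T,1}\mid\mathcal F_t\big],\qquad t\le T-1 .$$

By the conditional Cauchy–Schwarz inequality, the right side has $L^2$ norm at most $\varepsilon$. Lemma 5 yields

$$|b_t|_1\le\varepsilon\,t^{K_2n^4},\qquad t_0\le t\le T-1.\tag{19}$$

**Step 2: pairing with the approximate solution.** Telescoping gives

$$b_{T-1}^\top v(T-1)=b_{t_0}^\top v(t_0)+\sum_{t=t_0}^{T-2}b_{t+1}^\top\big(v(t+1)-M_tv(t)\big).$$

The left side equals $b(z)^\top v(T-1)-1/z$. By (19), Lemma 6(b) and the choice of $\tau$,

$$\Big|b(z)^\top v(T-1)-\frac1z\Big|\le\varepsilon\,e^{Kn^8}\Big(t_0^{K_2n^4+2n}+2^{K_2n^4}\sum_{t\ge1}t^{-2}\Big)\le\varepsilon\,e^{Kn^8}\tag{20}$$

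for every $z\in[1/w_2,1/w_1]$.

**Step 3: extrapolation.** By Lemma 6(a),

$$Q(z)=D(z)^{2n}\big(z\,b(z)^\top v(T-1)-1\big)$$

is a polynomial of degree at most $Kn^7$, and $Q(0)=-1$. On $[1/w_2,1/w_1]$ we have $|zD(z)^{2n}|\le e^{Kn^7}$, so (20) gives $|Q|\le\varepsilon e^{Kn^8}$ there. By (F3),

$$1=|Q(0)|\le\varepsilon\,e^{Kn^8}.\qquad∎$$

**Proof of Corollary 1.** The first inequality combines Proposition 1 and Theorem 2. The second holds because $\mathrm{TF}_L\subseteq\mathrm{TF}_L^+$.

For the third, (7) shows that the transformer of Lemma 3 has depth at most $K_3\log\log N$ for $N\ge N_0$ and a constant $K_3$. Take $N=\min\{T,\exp(e^{L/K_3})\}$. If $N\ge N_0$, pad this transformer with identity blocks to depth $L$. Its loss is at most $K/N$ by Lemmas 3 and 7. If $N<N_0$, the zero predictor has loss at most $K\le KN_0/N$. In both cases the third inequality follows.

Finally, Theorem 1 attains both target losses at depth $O(\log\log T)$. By Theorem 2, either target requires $3^{8L}\ge c_a\log T$ for large $T$, where $c_a>0$ does not depend on $T$. That is, $L\ge\frac18\log_3\log T-O(1)$. ∎

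## C Auxiliary lemmas

We use three standard facts.

- **(F1)** If $F$ is a polynomial of degree at most $2$ in jointly Gaussian variables, then $\|F\|_q\le(q-1)\|F\|_2$ for $q\ge2$. This is Gaussian hypercontractivity [17, Chapter 5].
- **(F2)** Real martingale differences $d_i$ satisfy $\|\sum_id_i\|_4\le C(\sum_i\|d_i\|_4^2)^{1/2}$ with an absolute constant $C$. This is Burkholder's inequality [18] followed by Minkowski's. We apply it to matrices entry by entry.
- **(F3)** For each compact interval $I\subset\mathbb R$ of positive length there is $K_I$ such that $|Q(0)|\le K_I^{\deg Q}\max_I|Q|$ for every real polynomial $Q$. This follows from the extremal growth of Chebyshev polynomials [19].

**Lemma 7.** *For $|W|\le\rho$, $t\ge1$ and $q\ge2$,*
$$\|x_t\|_q\le Kq,\qquad\|X_t-\Gamma\|_q\le\frac{Kq}{\sqrt t},\qquad\|Z_t\|_q\le\frac{Kq}{\sqrt t}.$$

*Proof.* By (F1), applied to each entry, it suffices to take $q=2$. From $x_i=\sum_{l\le i}W^{i-l}\xi_l$ we obtain

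$$|\mathbb Ex_ix_i^\top-\Gamma|\le K\rho^{2i},\qquad|\mathbb Ex_ix_j^\top|\le K\rho^{|i-j|}.$$

This gives the first bound, and also $|\mathbb EX_t-\Gamma|\le K/t$. By Isserlis' formula, an entry of $x_ix_i^\top$ and an entry of $x_jx_j^\top$ have covariance at most $K\rho^{2|i-j|}$ in absolute value. So each entry of $X_t$ has variance at most $K/t$. Finally, the summands of $tZ_t$ are martingale differences with bounded second moments. ∎

**Lemma 8.** *Let $H_1,\dots,H_m$, with $m\le d^2$, satisfy $|H_a|\le1$, and put $\zeta_a=\operatorname{tr}(Z_TH_a^\top)$. Uniformly in these matrices and in $|W|\le\rho$, as $T\to\infty$,*
$$T\,\mathbb E\Big|\sum_a\zeta_aH_ax_T\Big|^2=\sum_{a,b}\langle H_a,H_b\rangle_\Gamma^2+o(1).$$

*Proof.* We have $\zeta_a=\frac1T\sum_{i\le T}\xi_i^\top H_ax_{i-1}$. Let $h=\lfloor\sqrt T\rfloor$, let $\zeta_a'$ be the part of this expression with $i\le T-h$, and let $x'=x_T-W^hx_{T-h}$. By (F2) and Lemma 7,

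$$\|\zeta_a-\zeta_a'\|_4\le K\sqrt h/T,\qquad\|x_T-x'\|_4\le K\rho^h.$$

So replacing $(\zeta,x_T)$ by $(\zeta',x')$ changes $\sum_a\zeta_aH_ax_T$ by $o(T^{-1/2})$ in $L^2$.

The vector $x'$ depends only on $\xi_{T-h+1},\dots,\xi_T$, so it is independent of $\zeta'$. Moreover,

$$T\,\mathbb E\zeta_a'\zeta_b'=\frac1T\sum_{i\le T-h}\operatorname{tr}\big(H_a\,\mathbb E[x_{i-1}x_{i-1}^\top]\,H_b^\top\big)=\langle H_a,H_b\rangle_\Gamma+o(1).$$

Since $x'$ has the law of $x_h$, we also have $\mathbb E[(H_ax')^\top H_bx']=\langle H_a,H_b\rangle_\Gamma+o(1)$. Multiplying these two estimates and summing over $a,b$ proves the lemma. ∎
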